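# A Short Proof of the Free Energy and Posterior Agreement Asymptotics for Parameter-Rich Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the input of a combinatorial optimization problem is noisy, it is natural to replace the single optimum by a Gibbs distribution over solutions, whose stability is governed by the free energy. According to Buhmann, Dumazert, Gronskiy and Szpankowski (2018), the sparse Minimum Bisection Problem (sMBP) and Lawler's Quadratic Assignment Problem (LQAP) have the limiting free energy of Derrida's Random Energy Model (REM). We give one elementary proof for both problems and all temperatures. It caps each Boltzmann factor and bounds the cap by a fractional power, chosen so that the contributions of shared and unshared weights cancel. The weights need only a finite variance, a one-sided exponential moment, and the independence on pairs of solutions that the original argument also uses. The formula for the expected log-posterior agreement follows.

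*Keywords:* Free energy, Gibbs distribution, Random energy model, Truncated second moment, Minimum Bisection, Quadratic Assignment

## 1. Introduction

### 1.1. Overview

The minimizer of a noisy cost function can change completely when the noise is resampled. A Gibbs distribution is more stable, provided that its temperature is chosen well. Buhmann (2010) proposed to choose it by maximizing the *expected log-posterior agreement* (eLPA) of two noisy copies of an instance. This score is a combination of three *free energies*, that is, expected log-partition functions.

Buhmann et al. (2014) bounded the free energy of a large class of problems by that of the REM (Derrida, 1981). The main result of Buhmann et al. (2018) is that sMBP and LQAP attain this bound. They treat the two problems separately, the second by adapting the analysis of the REM in Talagrand (2003).

Closely related work comes from statistics and the theory of Gaussian fields. Butucea and Ingster (2013) found the sharp detection threshold for a sparse submatrix by a truncated second moment. Their lower bound is the rectangular counterpart of our Lemma 5 for sMBP. It covers a wider range of sizes and is proved for Gaussian entries, with a sketched extension to exponential families. The overlap sum in our Lemma 4, with $\theta=1$, appears in Chatterjee (2008, Theorem 1.11). The same exponent occurs in the all-or-nothing criterion of Niles-Weed and Zadik (2020) for Gaussian noise. El Cheairi and Gamarnik (2022) computed the ground state of the densest subgraph problem with sub-Gaussian weights, combining second moments, concentration inequalities and a Lindeberg argument.

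### 1.2. Notation and setting

We keep the notation of Buhmann et al. (2018). An instance $X=(W_i)_{i\in\mathcal S_n}$ assigns random weights to a finite set of objects. There are $m$ feasible solutions $c\in\mathcal C_n$, and each uses a set $\mathcal S_n(c)$ of $N$ objects. The cost, the partition function and the Gibbs posterior are
$$
R(c,X)=\sum_{i\in\mathcal S_n(c)}W_i,\qquad Z(\beta,X)=\sum_{c\in\mathcal C_n}e^{-\beta R(c,X)},\qquad p_\beta(c|X)=\frac{e^{-\beta R(c,X)}}{Z(\beta,X)}.
$$
The *posterior agreement kernel* of two instances is
$$
\widehat k_\beta(X',X'')=\sum_c p_\beta(c|X')\,p_\beta(c|X'').
$$
The *overlap* of two solutions is
$$
q=q(c,c')=|\mathcal S_n(c)\cap\mathcal S_n(c')|/N\in[0,1].
$$
The symbols $\mathbb P$ and $\mathbb E$ refer to the weights, while $\mathbb P_{\mathcal D}$ and $\mathbb E_{\mathcal D}$ refer to two independent uniform solutions. Asymptotic notation is for $n\to\infty$.

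### 1.3. Contributions and structure of this paper

Our contribution is a simpler proof. The truncated second moment method is classical, and the passage to low temperature by convexity is standard for the REM. The simplification lies in the two steps that usually carry the work:

(i) One formula for the fractional moments of a single weight replaces all tail estimates, whether or not the weights are Gaussian.

(ii) One use of Bernoulli's inequality dominates the overlap sum of either problem by a fixed convergent series.

Section 2 states the results and derives the upper bound and the eLPA formula. Section 3 proves the lower bound, and Section 4 collects some remarks. No result from the works cited above is used in the proofs.

## 2. Main Results

### 2.1. The two optimization problems

**Sparse minimum bisection (sMBP).** The objects are the edges of the complete graph on $n$ vertices. A solution is a pair $(U_1,U_2)$ of disjoint sets of $d$ vertices each, and it uses the edges between $U_1$ and $U_2$. Hence
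$$
N=d^2,\qquad m=\binom nd\binom{n-d}d\le\Big(\frac{en}d\Big)^{2d}.
$$
We assume $\log n\ll d$, which gives $\log m=o(N)$.

**Lawler quadratic assignment (LQAP).** The objects are the positions of an $n\times n\times n\times n$ array $Q$. A solution is a permutation $\pi$, with cost $\sum_{i,j}Q_{i,j,\pi(i),\pi(j)}$. Here $N=n^2$ and $m=n!$, so again $\log m=o(N)$.

### 2.2. Free energy and expected log-posterior agreement

**Common Theorem Setting.**

(A) *We have $m\to\infty$, $\log m=o(N)$ and $\beta=\widehat\beta\sqrt{\log m/N}$ for a fixed $\widehat\beta>0$.*

(B) *The weights share a fixed law with mean $\mu$ and variance $\sigma^2\in(0,\infty)$, and $\mathbb Ee^{-t_0W_i}<\infty$ for some $t_0>0$.*

(C) *For any solutions $c,c'$, the weights indexed by $\mathcal S_n(c)\cup\mathcal S_n(c')$ are mutually independent.*

**Remark.** Condition (C) holds in particular for i.i.d. weights. Buhmann et al. (2018) word it for one solution but use it for two: their LQAP has i.i.d. entries by definition, and their proof for sMBP factorizes an expectation over $\mathcal S_n(c)\cup\mathcal S_n(c')$ in Eq. (B.5). The one-solution wording alone is not enough in general. The array $Q_{i,j,k,l}=V_{ij}$ with i.i.d. $V_{ij}$ satisfies it, yet gives every permutation the same cost. For sMBP, too, we claim the lower bound only under (C) as stated here. □

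Let $\widehat Z=e^{\beta N\mu}Z$ be the centered partition function, and put
$$
f_n(\widehat\beta)=\frac{\mathbb E\log\widehat Z}{\log m}=\frac{\mathbb E\log Z+\widehat\beta\mu\sqrt{N\log m}}{\log m},
\qquad
F(b)=\begin{cases}1+b^2/2,&b<\sqrt2,\\ \sqrt2\,b,&b\ge\sqrt2.\end{cases}
$$
We write $\lambda=\widehat\beta^2\sigma^2/2$ and $\widehat\beta_{\rm c}=\sqrt2/\sigma$.

The upper bound takes a few lines. The function $\psi(t)=\log\mathbb Ee^{-t(W_i-\mu)}$ is continuous on $[0,t_0]$ and smooth on $(0,t_0)$, with $\psi(0)=0$. By dominated convergence,
$$
\psi'(t)\to0\quad\text{and}\quad\psi''(t)\to\sigma^2\qquad(t\downarrow0).\tag{1}
$$
Since $\beta\to0$, it follows that
$$
\log\mathbb E\widehat Z=\log m+N\psi(\beta)=(1+\lambda+o(1))\log m.\tag{2}
$$
Jensen's inequality now gives $f_n(\widehat\beta)\le1+\lambda+o(1)$ for every $\widehat\beta$. If $p=\widehat\beta/\widehat\beta_{\rm c}\ge1$, the inequality $\sum y_c^p\le(\sum y_c)^p$ for $y_c\ge0$ also gives
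$$
f_n(\widehat\beta)\le p\,f_n(\widehat\beta_{\rm c})\le2p+o(1)=\sqrt2\,\widehat\beta\sigma+o(1).
$$
We have recovered the following bound.

**Theorem 1** (Buhmann et al., 2014)**.** *In the Common Theorem Setting, $\limsup_n f_n(\widehat\beta)\le F(\widehat\beta\sigma)$.*

The main theorem says that both problems attain it. It contains Theorems 2 and 3 of Buhmann et al. (2018), where sMBP is restricted to $\log n\ll d\ll n^{2/7}/\sqrt{\log n}$.

**Theorem 2.** *For LQAP, and for sMBP with $\log n\ll d\le\sqrt n$, the Common Theorem Setting implies*
$$
\lim_{n\to\infty}\frac{\mathbb E\log Z(\beta,X)+\widehat\beta\mu\sqrt{N\log m}}{\log m}
=\begin{cases}1+\widehat\beta^2\sigma^2/2,&\widehat\beta<\sqrt2/\sigma,\\ \sqrt2\,\widehat\beta\sigma,&\widehat\beta\ge\sqrt2/\sigma.\end{cases}
$$

To pass to posterior agreement, take a signal $X$ and two noise arrays $\delta X',\delta X''$. Assume that the three arrays are independent and that each satisfies (B) and (C). The signal has mean $\mu$ and variance $\sigma^2$, and the noise has mean $0$ and variance $\gamma^2\sigma^2$. Set $X'=X+\delta X'$ and $X''=X+\delta X''$. As the cost is linear in the weights,
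$$
\widehat k_\beta(X',X'')=\frac{Z(\beta,X'+X'')}{Z(\beta,X')\,Z(\beta,X'')}.
$$
The arrays $X'+X''$, $X'$ and $X''$ satisfy (B) and (C). Their means are $2\mu,\mu,\mu$, so the centering factors cancel. The first has variance $\sigma^2(4+2\gamma^2)$ and the other two have variance $\sigma^2(1+\gamma^2)$. Three applications of Theorem 2 yield Theorem 4 of Buhmann et al. (2018).

**Theorem 3.** *For either problem in Theorem 2, with $X',X''$ as above and $s=\widehat\beta\sigma$,*
$$
\lim_{n\to\infty}\frac{\mathbb E\log\big(m\,\widehat k_\beta(X',X'')\big)}{\log m}
=\eta(\widehat\beta):=1+F\big(s\sqrt{4+2\gamma^2}\big)-2F\big(s\sqrt{1+\gamma^2}\big).
$$
*The function $\eta$ attains its maximum at $\widehat\beta^*=\dfrac{\sqrt{2+\gamma^2}}{\sigma(1+\gamma^2)}$.*

To check the last claim, write out the continuous function $\eta$:
$$
\eta=\begin{cases}
s^2,&s^2<\frac1{2+\gamma^2},\\[2pt]
2s\sqrt{2+\gamma^2}-s^2(1+\gamma^2)-1,&\frac1{2+\gamma^2}\le s^2\le\frac2{1+\gamma^2},\\[2pt]
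2s\big(\sqrt{2+\gamma^2}-\sqrt{2+2\gamma^2}\big)+1,&s^2>\frac2{1+\gamma^2}.
\end{cases}
$$
The first branch increases and the third is nonincreasing. The second is a concave parabola with vertex $s=\widehat\beta^*\sigma$. This vertex lies in the middle interval because $1+\gamma^2\le2+\gamma^2\le2(1+\gamma^2)$.

### 2.3. Discussion of the results

First, the untruncated second moment cannot reach the critical temperature. The diagonal terms alone give
$$
\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\ge\frac1m\,e^{N(\psi(2\beta)-2\psi(\beta))}=m^{\widehat\beta^2\sigma^2-1+o(1)},
$$
which diverges when $\widehat\beta\sigma>1$. The variance estimate (57)–(59) that Buhmann et al. (2018) use for sMBP therefore fails in that range. Section 3 replaces this step.

Second, their argument for LQAP uses the Gärtner–Ellis theorem, the central limit theorem, rencontre numbers and a bivariate normal tail bound. The last is applied to partial sums that are taken to be exactly Gaussian, in their Eq. (107). None of these ingredients is needed below.

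Third, we truncate once per solution, whereas Butucea and Ingster (2013) use a family of thresholds indexed by the sizes of sub-blocks. We also need no concentration inequality and no comparison with Gaussian weights. This is why independence on pairs of solutions suffices.

## 3. Proof of Theorem 2: Matching Lower Bound for Both Problems

The two problems enter only through the following counting lemma, which we prove at the end of the section.

**Lemma 4.** *For either problem in Theorem 2 and every fixed $\theta\in(0,1)$,*
$$
\mathbb E_{\mathcal D}\,m^{2\theta q/(1+q)}\to1.
$$

It implies that the partition function is close to its mean throughout the high-temperature phase.

**Lemma 5.** *If $\lambda<1$, then $\mathbb E\,|Z/\mathbb EZ-1|\to0$.*

**Proof.** Normalize the Boltzmann factors to have mean one:
$$
w_i=e^{-\beta(W_i-\mu)-\psi(\beta)},\qquad L_c=\prod_{i\in\mathcal S_n(c)}w_i,\qquad\frac Z{\mathbb EZ}=\frac1m\sum_cL_c.
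$$
Take $n$ so large that $2\beta<t_0$. The function $\varphi(a)=\log\mathbb Ew_i^a=\psi(a\beta)-a\psi(\beta)$ vanishes at $a=0$ and $a=1$. For $a\in[0,2]$, the remainder formula for linear interpolation therefore gives $\varphi(a)=\frac12a(a-1)\beta^2\psi''(\xi)$ with some $\xi\in(0,2\beta)$. By (1),
$$
N\varphi(a)=(\lambda+o(1))\,a(a-1)\log m,\qquad\text{uniformly in }a\in[0,2].\tag{3}
$$

Fix $\lambda<\kappa<\theta<1$ and cap each factor by setting $T_c=\min(L_c,m^\kappa)$. For every $a\in[0,1]$,
$$
0\le L_c-T_c\le m^{-\kappa a}L_c^{1+a},\qquad T_c\le m^{\kappa(1-a)}L_c^a.\tag{4}
$$

*First moment.* Choose a constant $a\in(0,1]$ with $\lambda(1+a)<\kappa$. By (3) and (4), uniformly in $c$,
$$
\mathbb E[L_c-T_c]\le m^{a(\lambda(1+a)-\kappa+o(1))}\to0.\tag{5}
$$

*Second moment.* For a pair $c,c'$ with overlap $q$, choose instead $a=1/(1+q)$. Then $1-a=aq$ and $2a-1=a(1-q)$. The pair has $qN$ shared objects and $2(1-q)N$ unshared ones, so by (C),
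$$
\log\mathbb E[(L_cL_{c'})^a]=qN\varphi(2a)+2(1-q)N\varphi(a).
$$
By (3), the two terms on the right are
$$
(\lambda+o(1))\,2a^2q(1-q)\log m\qquad\text{and}\qquad-(\lambda+o(1))\,2a^2q(1-q)\log m.
$$
The main parts cancel. Since $a(1-q)\le1$ and the errors are uniform, the sum is at most $2aq(\theta-\kappa)\log m$ for all pairs once $n$ is large. Now (4) gives
$$
\mathbb E[T_cT_{c'}]\le m^{2\kappa aq}\,\mathbb E[(L_cL_{c'})^a]\le m^{2\theta q/(1+q)}.\tag{6}
$$

Put $T=\frac1m\sum_cT_c$. By (5), $\mathbb E|Z/\mathbb EZ-T|\to0$, and so $\mathbb ET\to1$. By (6) and Lemma 4, $\mathbb ET^2\le1+o(1)$. Hence $\mathbb E(T-1)^2\to0$, and the lemma follows. □

**Proof of Theorem 2.** By Theorem 1, only the lower bound remains.

Suppose first that $\widehat\beta<\widehat\beta_{\rm c}$, that is, $\lambda<1$. By Lemma 5, the event $A=\{\widehat Z\ge\frac12\mathbb E\widehat Z\}$ has probability $1-o(1)$. Outside $A$ we keep a single fixed solution $c_0$ and use $\log\widehat Z\ge-\beta|R(c_0,X)-N\mu|$. Since $\mathbb E|R(c_0,X)-N\mu|\le\sigma\sqrt N$, equation (2) gives
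$$
\mathbb E\log\widehat Z\ge\mathbb P(A)\big(\log\mathbb E\widehat Z-\log2\big)-\widehat\beta\sigma\sqrt{\log m}=(1+\lambda+o(1))\log m.
$$
Thus $f_n(\widehat\beta)\to1+\widehat\beta^2\sigma^2/2$.

Now let $\widehat\beta\ge\widehat\beta_{\rm c}$ and take $0<u<v<\widehat\beta_{\rm c}$. The function $f_n$ is convex by Hölder's inequality, so
$$
f_n(\widehat\beta)\ge f_n(v)+(\widehat\beta-v)\frac{f_n(v)-f_n(u)}{v-u}
\;\longrightarrow\;1+\frac{\sigma^2v^2}2+(\widehat\beta-v)\,\sigma^2\,\frac{u+v}2.
$$
Letting $u,v\uparrow\widehat\beta_{\rm c}$ yields $\liminf_nf_n(\widehat\beta)\ge\sqrt2\,\widehat\beta\sigma$. □

**Proof of Lemma 4.** For each problem we define numbers $k\le r$ and a count $J=J(c,c')\in\{0,\dots,k\}$ such that
$$
N\le k^2,\qquad m\le r^k,\qquad q\le(J/k)^2,\qquad\mathbb P_{\mathcal D}(J\ge j)\le\Big(\frac{15k}{jr}\Big)^j\quad(1\le j\le k).\tag{7}
$$

*LQAP.* Take $k=r=n$, and let $J$ count the points at which the two permutations agree. They share $J^2$ objects. A union bound over sets of $j$ points gives
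$$
\mathbb P_{\mathcal D}(J\ge j)\le\binom nj\frac{(n-j)!}{n!}=\frac1{j!}\le\Big(\frac ej\Big)^j.
$$

*sMBP.* Take $k=2d$ and $r=en/d$, so that $k\le r$ because $d\le\sqrt n$. Let $J$ count the vertices used by both solutions. The shared edges form a bipartite graph on these vertices, so there are at most $J^2/4$ of them, while $N=k^2/4$. The vertex set of $c'$ is a uniform $k$-subset of the $n$ vertices, and a union bound gives
$$
\mathbb P_{\mathcal D}(J\ge j)\le\binom kj\Big(\frac kn\Big)^j\le\Big(\frac{ek}j\cdot\frac{2e}r\Big)^j.
$$
As $2e^2<15$, (7) holds in both cases.

Suppose that $J=j\ge1$, and put $x=j/k$ and $g=2x/(1+x^2)$. Then $0<g\le1$ and $xr\ge j\ge1$. Bernoulli's inequality gives $r^g\le1+g(r-1)\le3xr$. Since $q\le x^2$ and $m\le r^k$,
$$
m^{2q/(1+q)}\le r^{2kx^2/(1+x^2)}=(r^g)^j\le(3xr)^j.
$$
The event $\{J=j\}$ therefore contributes to the expectation at most
$$
\Big(\frac{15}{xr}\Big)^j(3xr)^{\theta j}\le\big(45\,(xr)^{\theta-1}\big)^j\le\big(45\,j^{\theta-1}\big)^j.
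$$
The last bound is summable in $j$ and does not depend on $n$. For any fixed $j_0$ we obtain
$$
1\le\mathbb E_{\mathcal D}\,m^{2\theta q/(1+q)}\le m^{2j_0^2/k^2}+\sum_{j>j_0}\big(45\,j^{\theta-1}\big)^j.
$$
The first term on the right tends to $1$, because $\log m=o(N)$ and $N\le k^2$. Letting $n\to\infty$ and then $j_0\to\infty$ proves Lemma 4, and with it Theorem 2. □

## 4. Remarks and Future Work

The argument applies to every problem in the Common Theorem Setting that satisfies the conclusion of Lemma 4, for instance through (7). It also determines the expected optimum. Indeed,
$$
0\le\log\widehat Z-\beta\big(N\mu-\min_cR(c,X)\big)\le\log m,
$$
so Theorem 2 with arbitrarily large $\widehat\beta$ gives
$$
\mathbb E\min_cR(c,X)=N\mu-(1+o(1))\,\sigma\sqrt{2N\log m}.
$$

Independence across two solutions is used only to derive (6). We do not know whether the lower bound for sMBP survives when the weights are independent only within each single solution.
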